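# Cascade Correlation Needs Many Neurons or Huge Weights to Run a Finite Automaton on Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

Cascade correlation networks for structures are universal approximators, although their neurons cannot feed back to earlier neurons. We ask what this restriction costs. The task is to run a finite automaton bottom-up on the input, that is, to evaluate a circuit over a finite set of values. A fully recursive network of constant size does this on all inputs. On trees with $N$ vertices, we show that $O(\log N)$ cascade neurons suffice. On directed positional acyclic graphs with $N$ vertices, the cost is exponentially larger. If a contextual recursive cascade correlation network with $n$ standard logistic neurons and weights bounded by $B$ evaluates every circuit of AND and XOR gates of this size with error at most $1/3$, then $n\log B\ge N^{\Omega(1)}$. For multiplicative neurons of any fixed order, the same holds for circuits over a larger fixed set of values. These worst-case bounds assume neither finite precision, nor noise, nor any conjecture of complexity theory. For polynomially bounded weights, the proof also shows that the bound for trees is optimal up to a factor $O((\log\log N)^2)$.

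## 1 Introduction

Cascade correlation builds a network by training one neuron at a time and then freezing it (Fahlman & Lebiere, 1990). There are versions for sequences (RCC; Fahlman, 1991), for trees (RecCC; Sperduti & Starita, 1997), and for acyclic graphs, where a neuron also reads the earlier neurons at the parents of a vertex (CRecCC; Micheli, Sona, & Sperduti, 2004). In all of them, freezing rules out connections from later neurons to earlier ones. How much is lost by this has been a central question about the models.

On inputs of unbounded size, something is lost. RCC networks with monotone activation functions cannot implement all finite automata (Giles et al., 1995; Kremer, 1996), and RecCC networks inherit the limitation (Sperduti, 1997). With positive recurrent weights, the regular languages recognized by tanh cascades are exactly the star-free ones (Knorozova & Ronca, 2024a). If there is also an identity letter, each neuron can be replaced by a three-state automaton (Knorozova & Ronca, 2024b). These arguments repeat an input indefinitely. They do not constrain a network that only has to work up to a given input size.

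Hammer, Micheli, and Sperduti (2005) proved that on inputs of bounded size nothing is lost in principle. Cascade networks are universal approximators for sequences and, with multiplicative neurons, for trees and a large class of acyclic graphs. They concluded that the differences from fully recursive networks do not appear at any finite horizon if there are enough neurons. They left open how many are enough, and thus whether the restriction is harmless.

The same concern arises for other architectures that restrict recurrence. Linear recurrent networks have been separated from nonlinear ones under conjectures of complexity theory (Merrill, Jiang, Li, Lin, & Sabharwal, 2026), and diagonal state space models have been analyzed at finite precision (Shakerinava, Khavari, Ravanbakhsh, & Chandar, 2026). Exact real arithmetic is the main obstacle in our setting. A few neurons can encode a whole structure, as the proof of Hammer et al. shows, so the later neurons do not lack information.

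We show that the cost of the restriction depends sharply on the kind of input. The table gives the number of logistic neurons needed to evaluate all circuits over a suitable fixed set of values, with error at most $1/3$. For standard neurons, two values suffice. The constant $\gamma>0$ depends only on the order of the neurons.

| Model and inputs | Weights at most | Necessary | Sufficient |
|---|---|---|---|
| Fully recursive, all graphs | $O(1)$ | | $O(1)$ |
| CRecCC, trees with $N$ vertices | $N^{O(1)}$ | $\Omega(\log N/(\log\log N)^2)$ | $O(\log N)$ |
| RecCC, trees or graphs of height $h$ | $2^{h^{O(1)}}$ | $\Omega(h/\log^2h)$ | $O(h)$ |
| CRecCC, graphs with $N$ vertices | $2^{N^{\gamma}}$ | $\Omega(N^{\gamma})$ | $O(N)$ |

The last row is the main result. To our knowledge, it is the first polynomial lower bound on the size of a real-valued cascade for a fixed finite-state task.

Several ingredients are borrowed. The upper bounds combine stable encodings of automata (Omlin & Giles, 1996) with tree contraction by critical vertices (Gazit, Miller, & Teng, 1988). The lower bound uses the inner product function in a way familiar from communication complexity (Kushilevitz & Nisan, 1997). Lemma 1 is an elementary instance of the homogeneity principle for semialgebraic relations (Alon, Pach, Pinchasi, Radoičić, & Sharir, 2005). The use of symmetry to defeat contextual connections goes back to theorem 4 of Hammer et al. (2005).

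Section 2 defines the task and the models. Section 3 gives the upper bounds, then shows how to defeat a single neuron, and then a whole network. Section 4 discusses the scope of the results.

## 2 Cascade Correlation Models for Circuits

### 2.1 Input Structures

Let $Q=\{0,\dots,k-1\}$. A *circuit* over $Q$ is a rooted directed positional acyclic graph (DPAG) in which every vertex has at most two children and at most two parents. Every vertex is reachable from the root, and the children and the parents of each vertex are numbered.

A vertex with $r$ children is labeled by an operation $Q^r\to Q$. Its *value* is obtained by applying this operation to the values of its children. The value of the circuit is that of its root. A *copy vertex* has one child and is labeled by the identity. A *tree* is a circuit in which no vertex has two parents. The *height* is the largest number of vertices on a directed path.

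For fixed $k$ there are finitely many labels, and they are presented to the network as unit vectors. Running any $k$-state automaton on sequences or binary trees is a special case of circuit evaluation. Logarithms are to base 2.

### 2.2 Recursive and Contextual Models

Let $\mathrm{sgd}(z)=1/(1+e^{-z})$. A CRecCC network with $n$ neurons computes at each vertex $v$ the activations
$$x_i(v)=\mathrm{sgd}\bigl(p_i(l(v),\,x_{<i}(v),\,x_{\le i}(ch_1(v)),\,x_{\le i}(ch_2(v)),\,x_{<i}(pa_1(v)),\,x_{<i}(pa_2(v)))\bigr)\tag{2.1}$$
for $i=1,\dots,n$. Here $l(v)$ is the label, and $ch_j(v)$ and $pa_j(v)$ are the children and parents. The activations of missing children and parents are fixed constants.

The $p_i$ are real polynomials. The neurons have *order* $d$ if all $p_i$ have degree at most $d$. Neurons of order 1 are called standard, and those of higher order multiplicative. A RecCC network does not use the activations of parents. In a fully recursive network, $p_i$ may read all $n$ neurons at the children.

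The output is an affine function of the activations at the root. The *weights are bounded by* $B\ge2$ if all coefficients, including those of the output, and all constants for missing vertices have absolute value at most $B$. They need not be rational. A network *evaluates* a circuit if its output is within $1/3$ of the circuit's value.

## 3 The Number of Neurons

### 3.1 Upper Bounds

**Theorem 1.** *Fix $k$. The following networks of standard logistic neurons exist.*

*(a) A fully recursive network that evaluates all circuits.*

*(b) A RecCC network with $O(h)$ neurons and weights $O(1)$ that evaluates all circuits of height at most $h$.*

*(c) A RecCC network with $O(\log N)$ neurons and weights $N^{O(1)}$ that evaluates all trees with at most $N$ vertices.*

The proof is in the appendix.

### 3.2 A Single Neuron

For the lower bound, we maintain two vertices with values 0 and 1 on which the first neurons nearly agree. We then add a module that makes the next neuron nearly agree as well.

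Later neurons can amplify a difference at every level, so the required number $b$ of matching bits exceeds the height of the whole circuit. A module that gains a constant number of bits per level is therefore useless. We will gain $b$ bits in $O(\log^2b)$ levels, by the following steps:

- **I.** From one pair of vertices with different values, produce many pairs whose activations span nonoverlapping intervals.
- **II.** Select pairs whose intervals are short compared with the distances between them.
- **III.** Among these, find pairs on which the next levels of the neuron act almost linearly.
- **IV.** Use inner products to cancel the linear part. This raises the ratio in step II to a power, and the process can be repeated.
- **V.** Wire the module so that the earlier neurons cannot tell its vertices apart.

This section carries out steps I to IV.

Fix the order $d$ and a power of two $b\ge4$. Constants may depend on $d$ only. We use the truncated activation function
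$$\varphi(z)=\mathrm{sgd}(\max(-b,\min(z,b))),$$
which differs from sgd by at most $2^{-b}$.

A *scheme* is a list $o_1,\dots,o_\Delta$ of binary operations on $Q$. The neuron is described by two numbers $\alpha_0,\alpha_1\in[0,1]$ and by maps $g_t=\varphi\circ P_t$, where $P_1,\dots,P_\Delta$ are arbitrary bivariate polynomials of degree at most $d$.

The *items* of level 0 are $(0,\alpha_0)$ and $(1,\alpha_1)$. From items $(a,x)$ and $(a',x')$ of level $t-1$, we can *derive* the item
$$(o_t(a,a'),\,g_t(x,x'))$$
of level $t$. We call the two components its value and its activation. The set $V_t$ of values occurring at level $t$ depends only on the scheme.

A *bundle* is a set of items of one level $t$ in which every value of $V_t$ occurs. Its *hull* is the smallest interval containing its activations. It is *short* if its hull has length at most $2^{-b}$. A *pair* is a bundle of two items at a level with $V_t=\{0,1\}$. The *product* of two bundles consists of all items derived from an item of the first and an item of the second, and is again a bundle. Our aim is to derive a short bundle.

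For a compact interval $I$, let $\Lambda I$ be the concentric interval of length $\Lambda|I|$. A list of intervals is *ordered* if each ends no later than the next begins. It is *$\Lambda$-separated* if the intervals $\Lambda I$ are ordered. For bundles, these terms refer to the hulls.

#### 3.2.1 Producing Many Pairs

**Lemma 1.** *There is an integer $C=C(d)$, with $C(1)=1$, such that the following holds. Assume $P$ has degree at most $d$. Assume two ordered lists are given, each of at least $M\ge C$ intervals of positive length. Then there are at least $M/C$ boxes $I\times J$, with $I$ from the first list and $J$ from the second, whose images under $P$ form an ordered list and on which no first or second partial derivative of $P$ changes sign.*

**Proof.** Let $d\ge2$, and let $Z$ be the product of those first and second partial derivatives that are not identically zero. By cell decomposition, the zero set of a nonzero bivariate polynomial is a union of points, vertical lines, and graphs of continuous monotone functions, whose number is bounded in terms of the degree (van den Dries, 1998). Let $c_0$ be this bound for $Z$.

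Take $s=2c_0+1$ and $C=2s$. Cut each list into $s$ consecutive runs of at least $M/C$ intervals. The runs span an $s\times s$ array of rectangles. Each piece of the zero set meets at most $2s$ of their interiors. Since $2sc_0<s^2$, some interior contains no zero of $Z$. On that rectangle, none of the derivatives changes sign. For $d=1$, the rectangle spanned by the whole lists has this property.

Traverse each of the two runs in the direction in which $P$ is nondecreasing, and match the $j$th intervals. The images of the resulting boxes are ordered. $\square$

We take $k=2^\ell$ and regard values as words of $\ell$ bits. Write $\oplus$ for bitwise XOR and $\langle\cdot,\cdot\rangle$ for the inner product modulo 2. On $\{0,1\}$, the latter is AND. We picture $\tau$ consecutive levels of a scheme as a complete binary tree with $2^\tau$ leaves.

**Lemma 2.** *There are $\ell$, $\tau$, and a scheme $G$ of length $\tau$, leading from the value set $\{0,1\}$ to $\{0,1\}$, with the following property. Assume every leaf holds an ordered list of at least $M\ge1$ pairs, and no short bundle can be derived from these within $G$. Then an ordered list of at least $2C^\tau M$ pairs can be derived at the root, using at each leaf only items from its own list. For $d=1$, we can take $\ell=\tau=1$.*

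**Proof.** For $d=1$, let $G$ be the single operation $\oplus$. The map $g$ is monotone in each argument, with fixed directions. Orient both lists so that $g$ is nondecreasing along them. First run through the left pairs, keeping the right item fixed at the beginning of its list. Then run through the right pairs, keeping the left item fixed at the end of its list. This gives $2M$ ordered pairs.

For $d\ge2$, let $\ell$ be a power of two and $\tau=1+\log\ell$. Each of the first $\log\ell$ operations concatenates two words, doubling their length, so that all $\ell$-bit words occur. The last operation is $\langle\cdot,\cdot\rangle$.

Apply lemma 1 at every inner vertex of the tree and form the corresponding products of bundles. If a list has fewer than $C$ entries, form a single product instead. Since $\varphi$ is nondecreasing, we obtain at least $M/C^\tau$ ordered bundles at the root. Each is the product of two bundles $X$ and $Y$ that contain all words.

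We now find many pairs within each such product. Choose one item of $X$ for every word and sort these by activation. Among the $2^\ell-1$ couples of neighbors, at least $(2^\ell-1)/\ell$ differ in one common bit position $j$. Fix an item of $Y$ whose value is the $j$th unit vector, and let $y$ be its activation. Combined with this item, each of these couples yields a pair.

The last polynomial $P(\cdot,y)$ has at most $d-1$ turning points. Discard the couples that have a turning point strictly between them, and keep those in the most populated interval of monotonicity. At least
$$A=\frac1d\Bigl(\frac{2^\ell-1}{\ell}-d\Bigr)$$
pairs remain, and their hulls are ordered. Since $C^\tau$ is polynomial in $\ell$, we can fix $\ell$ with $A\ge2C^{2\tau}$. $\square$

This fixes $k$ and completes step I. Step II is the next lemma.

**Lemma 3.** *Assume $\Lambda\ge2$ is an integer. Among any $3\Lambda b$ ordered subintervals of $[0,1]$, each longer than $2^{-b}$, there is an interval $I$ such that $\Lambda I$ lies within the span of the list.*

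**Proof.** Let $u$ be the left end of the span. If $I=[x,y]$ and $\Lambda I$ extends to the left of $u$, then $x-u<\Lambda|I|$, and so $y-u\ge(1+1/\Lambda)(x-u)$. Along the intervals of this kind, $y-u$ starts above $2^{-b}$, grows by a factor of at least $2^{1/\Lambda}$ each time, and never exceeds 1. Hence there are at most $\Lambda b$ of them. The same bound holds at the right end. $\square$

#### 3.2.2 Making the Neuron Almost Linear

Call a function *$\kappa$-linear* on a box if each of its first partial derivatives either vanishes identically there, or has no zero and varies by a factor of at most $e^\kappa$. Such a function is monotone in each argument. Put $E=144d^2$.

**Lemma 4.** *Assume $D\ge1$, $M=C^D(2b+3)D$, and $\Lambda\ge E^D$. Assume $M$ pairs are $\Lambda$-separated and no short bundle can be derived from them in the next $D$ levels. Then one of these pairs can be assigned to each of the $2^D$ leaves so that the following holds.*

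*Give every inner vertex the product of its children's bundles. For any vertex and any lower level, the map from the activations of its descendants at that level to its own activation is $(E^D/\Lambda)$-linear on the product of their hulls. It maps this product onto the hull of the vertex.*

**Proof.** Consider one level, with polynomial $P$. Suppose that $m\ge C$ bundles are $\lambda$-separated, where $\lambda\ge E$. Apply lemma 1 to two copies of the list of dilated hulls. This gives at least $m/C$ boxes $\lambda I\times\lambda J$ with ordered images.

*The polynomial.* Let $p$ be a first partial derivative of $P$, and let $(x,y)\in\frac\lambda2I\times\frac\lambda2J$. Neither $p$ nor $\partial_xp$ changes sign on the large box, so $|p(\cdot,y)|$ is monotone on $\lambda I$. It is therefore bounded by $|p(x,y)|$ on an interval of length $\lambda|I|/4$ with endpoint $x$.

Markov's inequality states that a polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le(2d^2/r)\max|f|$ on an interval of length $r$ (Borwein & Erdélyi, 1995). Applied in each variable, it gives
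$$|\partial_xp|\le\frac{8d^2}{\lambda|I|}\,|p|,\qquad|\partial_yp|\le\frac{8d^2}{\lambda|J|}\,|p|$$
at $(x,y)$. By Gronwall's inequality, $P$ is $(16d^2\theta/\lambda)$-linear on $\theta I\times\theta J$ for every $\theta\le\lambda/2$.

Let $K=P(I\times J)$ and $\theta=\lambda/(16d^2)$. The derivatives of $P$ vary by a factor of at most $e$ on $\theta I\times\theta J$. Moving outward from the two corners where the ends of $K$ are attained shows that $P(\theta I\times\theta J)$ extends beyond each end by at least $(\theta-1)|K|/(2e)$. Hence it contains $\mu K$, where $\mu=\theta/3=\lambda/(48d^2)$. So the intervals $K$ are $\mu$-separated.

*The activation function.* Every $K$ meets $(-b,b)$, since otherwise the product bundle would be short. Hence at most two of the intervals $\mu K$ are not contained in $[-b,b]$. At most $2b$ of the others are longer than 1. Discard all of these.

On each remaining $\mu K$, we have $\varphi=\mathrm{sgd}$. Since $|\mathrm{sgd}''/\mathrm{sgd}'|\le1$, the function $\varphi$ is 1-linear on $\mu K$ and $(1/\mu)$-linear on $K$. As before, $\varphi(\mu K)$ contains $\frac\mu3\varphi(K)$.

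Thus one level leaves at least $m/C-(2b+2)$ product bundles, and they are $(\lambda/E)$-separated. For each, $\varphi\circ P$ is $(64d^2/\lambda)$-linear on $I\times J$. By monotonicity, it maps $I\times J$ onto the new hull.

*Iteration.* After $t\le D$ levels, at least $M/C^t-t(2b+2)\ge C^{D-t}$ bundles remain. So the step can be carried out $D$ times. Take one surviving bundle and trace it back to the leaves. In a tree, a partial derivative is a product of derivatives along a single path. The linearity parameters therefore add, and their sum is at most $\sum_{t<D}64d^2E^t/\Lambda\le E^D/\Lambda$. $\square$

#### 3.2.3 Canceling the Linear Part

Let IP be the scheme consisting of one AND level followed by $\log b$ XOR levels. Its tree has $2b$ leaves and computes $\bigoplus_{j=1}^by_jz_j$.

**Lemma 5.** *Assume every leaf of IP holds a pair. Assume the map from leaf activations to root activation is $\kappa$-linear on the product of their hulls, where $\kappa\le1/2$, and let $K$ be its image. Then a pair can be derived whose hull lies in $K$ and has length at most $4(2^{-b}+\kappa)|K|$.*

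**Proof.** Parametrize each hull affinely by $[0,1]$, so that the item with value $a$ has coordinate $a$. This turns the map into a function $F(y,z)$ on $[0,1]^{2b}$. Let $c_j$ be its partial derivatives at the origin and $S=\sum_j|c_j|$. Everywhere on the cube, $|\partial_jF-c_j|\le2\kappa|c_j|$. Moreover, $|K|\ge e^{-\kappa}S\ge S/2$.

For $z\in\{0,1\}^b$, the $2^b$ values of $c\cdot(0,z)$ lie in an interval of length $S$. Two distinct vectors $z,z'$ therefore give values within $2^{1-b}S$ of each other. Let $y$ be the unit vector of a position in which they differ. Then $(y,z)$ and $(y,z')$ have different inner products. Integrating along the segment between them gives
$$|F(y,z)-F(y,z')|\le2^{1-b}S+2\kappa S\le4(2^{-b}+\kappa)|K|.\qquad\square$$

**Theorem 2.** *For every $d$ there are $k$ and $c_1$, with $k=2$ if $d=1$, such that for every power of two $b\ge4$ there is a scheme of length $\Delta\le c_1\log^2b$ with the following property. Assume the maps $g_t$ are $L$-Lipschitz on $[0,1]^2$ in the maximum norm, where $L\ge1$. Then two items $(0,x)$ and $(1,x')$ of level $\Delta$ with*
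$$|x-x'|\le L^\Delta2^{-b}$$
*can be derived using at most $b^{c_1}$ items in total. The scheme does not depend on the $P_t$ or on $\alpha_0,\alpha_1$.*

**Proof.** Put
$$D=r\tau+2(1+\log b),\qquad M=C^D(2b+3)D,\qquad\Lambda_0=(128E^{2D})^2.$$
Choose $r=O(\log b)$ such that $2^r\ge6b(2b+3)D\,C^{2+2\log b}$. This is equivalent to $(2C^\tau)^r\ge6bM$. Both $M$ and $\Lambda_0$ are $b^{O(1)}$, so we can also choose $r_0=O(\log b)$ with $2^{r_0}\ge3\Lambda_0bM$.

The scheme is divided into phases. The initial phase consists of $r_0$ copies of $G$. It is followed by $2\log b$ phases, each consisting of $r$ copies of $G$ and then two copies of IP. Every phase has length $O(\log b)$.

At the beginning of a phase we hold a *stock* of at most $M$ pairs, initially the single pair of level 0. Call the phase *successful* if a short bundle can be derived from the stock within the phase, or already belongs to the stock. We claim that some phase is successful. Suppose not.

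In the initial phase, lemma 2 gives $3\Lambda_0bM$ ordered pairs. Split them into $M$ consecutive groups and apply lemma 3 to each group. This gives a $\Lambda_0$-separated stock of $M$ pairs.

Now let a later phase begin with a $\Lambda$-separated stock of $M$ pairs, where $\Lambda\ge\Lambda_0$. Of two $\Lambda$-separated subintervals of $[0,1]$, one has length at most $1/\Lambda$. Hence $\Lambda<2^b$. Assign pairs to the leaves of the phase by lemma 4, and put
$$\kappa=E^D/\Lambda,\qquad\delta=4(2^{-b}+\kappa)\le8E^D/\Lambda.$$

Consider the $(2b)^2$ vertices at which the copies of $G$ end. At each of them, $r$ applications of lemma 2 give an ordered list of $6bM$ pairs inside the bundle of that vertex. The root activation is monotone in the activations of these vertices, and we orient their lists accordingly. The hulls of the $j$th pairs form a box. Let $K_j$ be its image at the root. Then $K_1,\dots,K_{6bM}$ is an ordered list.

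Fix $j$ and apply lemma 5 to each of the $2b$ lower IP trees. Each yields a pair whose hull is at most $\delta$ times as long as that tree's image. The map of the upper IP tree is $\kappa$-linear, so the product of these hulls has an image of length at most $e^\kappa\delta|K_j|\le2\delta|K_j|$. A second application of lemma 5 gives a pair with hull $I_j\subseteq K_j$ and
$$|I_j|\le2\delta^2|K_j|\le\frac{128E^{2D}}{\Lambda^2}|K_j|\le\Lambda^{-3/2}|K_j|.$$
In particular, $\Lambda^{3/2}I_j\subseteq2K_j$.

Each $K_j$ contains the hull of a pair and is thus longer than $2^{-b}$. Split the $K_j$ into $M$ consecutive groups of $6b$, and apply lemma 3 with dilation factor 2 to each group. The selected pairs form a $\Lambda^{3/2}$-separated stock.

After all phases, the separation is at least $2^{(3/2)^{2\log b}}\ge2^b$. The final stock then contains a short pair, a contradiction.

Take a short bundle from the first successful phase, and retain one item for each value. At every later level, derive one item for each value from the retained items. The hull grows by a factor of at most $L$ per level, which gives the stated distance.

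Finally, each item of a stock or of the short bundle is derived from the preceding stock by a tree of depth $O(\log b)$. There are $O(M\log b)$ such items, and the later levels add at most $k\Delta$. The total is $b^{O(1)}$. $\square$

### 3.3 Contextual RecCC

#### 3.3.1 Hiding the Wiring

A derivation may use an item many times. In a graph, these uses can share vertices, which keeps the input small. A contextual network, however, can observe the parents of a vertex. For step V, we therefore make all vertices of a level look alike.

**Lemma 6.** *Assume two items of level $\Delta$ can be derived using at most $S$ items, and $w\ge2S$ is even. Then there is a graph with levels $0,\dots,\Delta$, each of $2w$ vertices, such that:*

1. *Every vertex above level 0 has two distinct children, both in the preceding level.*
2. *Every vertex below level $\Delta$ has two distinct parents.*
3. *If each initial item is placed on $w$ suitable vertices of level 0, and items are derived along the edges, then the two given items occur at level $\Delta$.*

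The proof is in the appendix.

Modules will be insulated from each other by long paths. A *wire* above a vertex $u$ is a path of $n$ copy vertices $v_1,\dots,v_n$, where $v_1$ is the only parent of $u$ and $v_{r+1}$ is the only parent of $v_r$.

Suppose a set of vertices contains all children of its members, and every edge to a parent outside the set starts a wire. Consider the activations on this set together with the activations $x_j(v_r)$, $j\le n-r$, on the wires. By equation 2.1, these depend only on each other. Thus they do not depend on anything attached above the wires. We refer to this fact as *locality*.

#### 3.3.2 The Lower Bound

**Theorem 3.** *For every $d$ there are $k$ and $c$, with $k=2$ if $d=1$, such that the following holds. Assume a CRecCC network has $n$ logistic neurons of order $d$ and weights bounded by $B$. Assume $0<\epsilon\le1/2$, and let $q=n\log(B/\epsilon)$.*

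*(a) There are two circuits with values 0 and 1, each with at most $q^c$ vertices, on which the outputs differ by less than $\epsilon$.*

*(b) There are two trees with the same property, each with at most $2^{cn\log^2q}$ vertices. For a RecCC network, they can be chosen of height at most $cn\log^2q$.*

*For $d=1$, only constants, copy vertices, AND, and XOR are used.*

**Proof.** Each $p_i$ has $O(n^d)$ monomials. So there is a number $L\ge2$, with $L=(nB)^{O(1)}$, such that the output and the right-hand sides of equation 2.1 are $L$-Lipschitz in the maximum norm for activations in $[0,1]$. This remains true with $\varphi$ in place of sgd.

The number $b$ will be fixed at the end. Take the scheme of theorem 2, and let $w$ be the least power of two with $w\ge2b^{c_1}$.

We first analyze a *modified computation*. It uses $\varphi$ in place of sgd, and at specified places it adds a constant of absolute value at most $L^\Delta2^{-b}$ to an activation. Locality also holds for this computation.

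*Construction.* We maintain a graph with two distinguished vertices $u_0,u_1$ of values 0 and 1. Every vertex that awaits further connections carries a wire. Before module $i$ is added, the modified computation satisfies
$$x_j(u_0)=x_j(u_1)\quad\text{for all }j<i.\tag{3.1}$$
Initially, $u_0$ and $u_1$ are constant leaves.

Module $i$ has three parts:

1. The top of the wire above each $u_a$ is expanded to $w$ copies by a complete binary branching of copy vertices.
2. These $2w$ copies form level 0 of a graph with properties 1 and 2 of lemma 6. Level $t$ is labeled by $o_t$. The wiring is still to be chosen.
3. Every vertex of level $\Delta$ receives a wire.

By locality, the activations at $u_0$ and $u_1$ do not depend on the wiring of this module.

Arrange the two incoming wires and the whole module in layers, by distance from $u_0$ and $u_1$. Below the tops of the outgoing wires, all vertices of a layer have the same label, the same number of children, and the same number of parents.

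We claim that for $j<i$, the activation $x_j$ is constant on each layer up to position $n-j$ of the outgoing wires, with a value independent of the wiring. This follows by induction on $j$ and, for fixed $j$, on the layer, starting from equation 3.1. Indeed, $x_j$ reads only the label, $x_{\le j}$ in the layer below, and $x_{<j}$ in its own layer and the layer above.

It follows that $x_i$ has a common value $\alpha_a$ on the $w$ copies of $u_a$. It also follows that at level $t$,
$$x_i(v)=\varphi\bigl(P_t(x_i(ch_1(v)),\,x_i(ch_2(v)))\bigr),$$
where $P_t$ has degree at most $d$. Neither the $\alpha_a$ nor the $P_t$ depend on the wiring.

We may therefore choose the wiring by theorem 2 and lemma 6. Two vertices of level $\Delta$ then have values 0 and 1, and their activations $x_i$ differ by at most $L^\Delta2^{-b}$. They become the new $u_0$ and $u_1$.

Add to $x_i(u_1)$ the constant that makes it equal to $x_i(u_0)$. This affects no neuron $j<i$, and it affects neuron $i$ only at $u_1$ and above. The earlier neurons agree at $u_0$ and $u_1$ because these vertices lie in one layer. So equation 3.1 holds for $i+1$.

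*The two circuits.* After $n$ modules, all activations at $u_0$ and $u_1$ agree. For $a\in\{0,1\}$, complete the graph as follows. Let $X$ be the top of the wire above $u_a$. Collect the wire above $u_{1-a}$ and all other unused wires, in a fixed order, in a balanced XOR tree with root $Y$. Finish with $X\oplus\langle0,Y\rangle$. The result is a circuit with value $a$.

The two circuits differ only by exchanging $u_0$ and $u_1$ beneath their wires. By locality, the activations below the unused wires are the same in both. The remaining activations satisfy the same equations with the same boundary values. Hence the modified outputs are equal.

*The true computation.* The circuits have $O(nw(n+\Delta))$ vertices and height $H=O(n(n+\log^2b))$. A chain of dependencies among activations has length at most $nH$, because the neuron index never increases along it, and while the index is constant the chain moves from parents to children.

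Each equation was modified by at most $2L^\Delta2^{-b}$, and all modified activations lie in $[0,1]$. So each true output differs from the modified one by at most $2L^{nH+\Delta+1}2^{-b}$. Since $n$, $\log L$, and $\log(1/\epsilon)$ are all $O(q)$, some power of two $b=O(q^5)$ makes this less than $\epsilon/2$. The circuits then have $q^{O(1)}$ vertices. This proves part a.

*Trees.* For part b, maintain two separate trees $T_0$ and $T_1$, each carrying a wire above its distinguished vertex. In step $i$, unfold the two derivations of theorem 2 into complete binary trees of depth $\Delta$. Their leaves are the tops of the wires of separate copies of the old $T_0$ and $T_1$. Put a wire on each new root.

By locality, all copies of $T_a$ have the same activations below their wires. The layer argument applies to the two new trees together, with one parent per vertex, and the constant is added in every copy of the new $u_1$. After $n$ steps, the modified outputs agree. The error estimate is unchanged.

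The sizes satisfy $N_i\le2^\Delta(N_{i-1}+1)+n$, so $N_n=2^{O(n\log^2q)}$. A RecCC network does not read parents, so the wires can be omitted. The height is then $n\Delta+1$. $\square$

#### 3.3.3 Some Implications

A network that evaluates two circuits with values 0 and 1 has outputs at least $1/3$ apart. Theorem 3 with $\epsilon=1/3$ thus gives the bounds announced in section 1.

**Theorem 4.** *Fix $d$, and take $k$ and $c$ from theorem 3. Assume a CRecCC network has $n$ logistic neurons of order $d$ and weights bounded by $B$.*

*(a) If it evaluates all circuits with at most $N$ vertices, then $n\log(3B)>N^{1/c}$. In particular, with $\gamma=1/(2c)$, the bound $B\le2^{N^\gamma}$ implies $n=\Omega(N^\gamma)$.*

*(b) If it evaluates all trees with at most $N$ vertices and $B\le N^{O(1)}$, then $n=\Omega(\log N/(\log\log N)^2)$.*

*(c) If it is a RecCC network that evaluates all trees of height at most $h$ and $B\le2^{h^{O(1)}}$, then $n=\Omega(h/\log^2h)$.*

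**Proof.** Let $q=n\log(3B)$. In the three cases, theorem 3 forces $q^c>N$, $cn\log^2q>\log N$, and $cn\log^2q>h$, respectively. The first inequality is part a. For part b we may assume $n\le\log N$, so that $\log q=O(\log\log N)$. For part c we may assume $n\le h$, so that $\log q=O(\log h)$. $\square$

The number of values has to depend on the order. For fixed $k$, a single neuron of sufficiently high order can interpolate all operations on $Q$. Theorem 4 shows that no fixed order is enough for all finite automata.

## 4 Discussion

Universal approximation left open whether restricted recurrence is a serious handicap at a finite horizon. For finite-state tasks on sequences and trees, it is a mild one: logarithmically many standard neurons make up for it. On acyclic graphs it is severe. A task solved by a constant number of fully recursive neurons requires polynomially many cascade neurons, unless the weights are exponentially large in a power of the input size. Neither contextual connections nor multiplicative neurons of fixed order remove this gap. In terms of height, and with weights $2^{h^{O(1)}}$, a RecCC network can save at most a factor $O(\log^2h)$ over unfolding the recursion.

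The results have three limitations. First, the hard circuits depend on the network, so we obtain worst-case bounds and not a single distribution on which all small cascades err with constant probability. Second, the bounds deteriorate with $\log B$, and we do not know whether they hold for unrestricted weights. Third, the hard graphs are general DPAGs. They need not have the compatible numbering of children and parents studied by Hammer et al. (2005), and it is open whether that condition lowers the cost. We have also not tried to optimize the exponent $\gamma$.

## Appendix

### A.1 Proof of Theorem 1

We first use threshold neurons and, in part c, one linear neuron.

For part a, take one neuron for each triple of a label and two values. It is to fire when the vertex has this label and its children have these values, where a missing child counts as having value 0. The indicator that a child has value $a$ is the sum of those of its neurons whose triple yields $a$. So each neuron is a conjunction of three linear forms with values in $\{0,1\}$, and hence a threshold neuron. The value of the vertex is a linear function of the neurons.

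For part b, take $h$ copies of these neurons. Copy $t$ reads copy $t-1$ at the children, and copy 1 treats all children as missing. Then copy $t$ is correct on subcircuits of height at most $t$.

For part c, a linear neuron computes the subtree size $s(v)=1+s(ch_1(v))+s(ch_2(v))$. Then $O(\log N)$ threshold neurons extract its binary digits, starting with the most significant one. The *rank* $r_j(v)=\lfloor s(v)/2^j\rfloor$ is a linear form in these digits.

Call $v$ *$j$-small* if $r_j(v)=0$, and *$j$-critical* if $r_j(v)$ exceeds the rank of both children. Missing children have rank 0. Both properties can be tested by $O(1)$ neurons. Any other vertex has one child of the same rank, and its other child is $j$-small. Following children of equal rank from a vertex $v$ that is not $j$-small therefore leads to a $j$-critical vertex $\beta_j(v)$.

Any bit known at the $j$-critical vertices can be *broadcast* from $\beta_j(v)$ to $v$ with $O(1)$ neurons. We use a recursive neuron that is forced to this bit at critical vertices, is forced to 0 at small vertices, and otherwise takes the OR of its activations at the children.

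Let $F_j(v)$ be the value of $v$ if $v$ is $j$-small. Otherwise, let it be the map $Q\to Q$ giving the value of $v$ in terms of the value of $\beta_j(v)$. All vertices are 0-critical, so $F_0$ is the identity. We compute $F_{j+1}$ from $F_j$ in two rounds.

First, $F_{j+1}=F_j$ at $j$-small vertices. If $r_j(v)=1$, both children of $\beta_j(v)$ are $j$-small, so the value of $\beta_j(v)$ is known. We broadcast it and apply $F_j(v)$. Now the values of all $(j+1)$-small vertices are known.

Second, let $r_j(v)\ge2$ and $u=\beta_j(v)$. If $u$ is $(j+1)$-critical, then $F_{j+1}(u)$ is the identity. If not, $u$ has a child $u'$ with the same $(j+1)$-rank and a smaller $j$-rank, and its other child is $(j+1)$-small. Then $r_j(u')$ is even, so $\beta_j(u')$ is $(j+1)$-critical. Hence $F_{j+1}(u)$ is determined by $F_j(u')$, the label of $u$, and the value of the other child. We broadcast it and set $F_{j+1}(v)=F_j(v)\circ F_{j+1}(u)$.

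Each round handles $O(1)$ bits and needs $O(1)$ neurons. For $2^j>N$, every vertex is $j$-small and its value is known.

It remains to pass to logistic neurons. All thresholds can be placed at distance at least $1/2$ from the possible net inputs. Multiply the weights of the threshold neurons by a large constant in parts a and b, and by a large multiple of $\log N$ in part c. By induction over the computation, the net inputs before scaling then stay within $1/4$ of their ideal values, and the output stays within $1/3$.

For the linear neuron, use $(4\,\mathrm{sgd}(\eta z)-2)/\eta=z+O(\eta^2|z|^3)$ and absorb the affine maps into the weights. The accumulated error is $O(\eta^2N^4)$, which is negligible if $\eta$ is a small multiple of $N^{-3}$. $\square$

### A.2 Proof of Lemma 6

We first construct a graph with $w$ vertices per level and allow parallel edges. Create one *useful* vertex at level $\Delta$ for each of the two final items, and proceed downward.

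Each useful vertex of level $t$ requests the two items from which its own item is derived. If an item is requested $r$ times, create $\lceil r/2\rceil$ useful vertices for it at level $t-1$, each serving at most two requests. From one level to the next, the number of useful vertices thus increases by at most the number of distinct items requested. It therefore never exceeds $S\le w/2$.

Add filler vertices until every level has $w$ vertices. At level 0, assign the fillers so that each initial item occurs $w/2$ times. If level $t$ has $m$ useful vertices, then its fillers need $2(w-m)$ edges to children. The vertices of level $t-1$ lack exactly $2w-2m$ edges from parents. Match these arbitrarily.

To remove parallel edges, replace every vertex $v$ by $(v,0)$ and $(v,1)$. The children of $(v,s)$ are $(ch_1(v),s)$ and $(ch_2(v),1-s)$. They are distinct, every vertex below level $\Delta$ again has two parents, and both new vertices carry the item of $v$. $\square$
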